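# Without an Anchor, Strong Convergence of Tseng's Method Can Fail Generically for Linear Variational Inequalities in $\ell_p$ and $L_p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strong convergence theorems for Tseng's method in Banach spaces usually rely on a Halpern anchor or a similar device. In a Hilbert space, no such device is needed for an unconstrained linear problem. We show that this is false in $\ell_p$ and $L_p[0,1]$ for every $1<p<2$. We construct a compact, injective, skew linear operator with the following property: for each upper bound on the step sizes, there is an open dense set of starting points from which the unanchored Tseng method stays at a positive distance from the unique solution. The steps may be chosen adaptively, and sufficiently small Polyak inertia, started from rest, is allowed. The same conclusion holds for the Bregman proximal point method. If the steps are bounded away from zero and, for Tseng's method, small enough, the iterates converge weakly but have no norm convergent subsequence. The obstruction is a stable solitary wave that slows down while keeping almost all of its norm.

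**Keywords:** variational inequality problem; Tseng's method; proximal point method; strong convergence; Banach space; solitary wave

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Banach space $E$, and let $F:E\to E^*$. The variational inequality problem asks for $x\in\mathcal C$ such that

$$\langle Fx,y-x\rangle\ge0\qquad\text{for all }y\in\mathcal C. \tag{1}$$

For $\mathcal C=E$, this is the equation $Fx=0$. When $E$ is a Hilbert space and $F$ is monotone and Lipschitz, the standard explicit methods are the extragradient method of Korpelevich [1] and the method of Tseng [2],

$$z_n=P_{\mathcal C}(x_n-\lambda Fx_n),\qquad x_{n+1}=z_n-\lambda(Fz_n-Fx_n). \tag{2}$$

They coincide when $\mathcal C=E$. Like the proximal point method [3], they are in general only guaranteed to converge weakly. Güler [4] showed that the proximal point method can fail to converge in norm. Further counterexamples for projection and proximal methods were given by Hundal [5], by Bauschke, Matoušková and Reich [6] and, for Cesàro means, by Bauschke and Tung [7].

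In a Banach space, the steps are taken in $E^*$ through a duality mapping $J$; see Kamimura, Kohsaka and Takahashi [8] for the proximal point method and Shehu [9] for Tseng's method. Strong convergence is obtained by adding an anchor, following Halpern [10]. In this direction, Maluleka, Ugwunnadi, Aphane, Abass and Khan [11] combined Tseng's method with Polyak inertia [12], self-adaptive steps and a fixed point mapping. Without constraints, and with the identity as fixed point mapping, their scheme reads

$$\begin{cases}Ju_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}),\\ Jz_n=Ju_n-\lambda_nFu_n,\\ Jx_{n+1}=\varrho_nJu+(1-\varrho_n)\big[Jz_n-\lambda_n(Fz_n-Fu_n)\big],\end{cases} \tag{3}$$

where $u$ is the anchor, $\varrho_n\to0$ and $\sum\varrho_n=\infty$.

The counterexamples above, which motivate the anchor, are nonlinear. This is unavoidable in a Hilbert space, where the iterates of a linear, or even odd, averaged mapping converge in norm [13]. In Banach spaces, too, the Landweber method for linear equations converges in norm without an anchor [14]. This raises the following question.

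**Question 1:** Can the anchor in (3) be dropped, without losing strong convergence, when $F$ is a bounded linear monotone operator? If not, can it be dropped for most starting points, or with a good step-size rule?

We answer both parts negatively in $\ell_p$ and $L_p[0,1]$ for $1<p<2$. These are the basic non-Hilbertian examples of 2-uniformly convex, uniformly smooth spaces. Theorem 1 gives one compact, injective, skew operator for which the iterates stay away from the solution, for an open dense set of starting points. One such set works simultaneously for all step sizes below a given bound and all sufficiently small inertial parameters, with $x_{-1}=x_0$. We are not aware of an earlier linear counterexample for Tseng's method or the proximal point method in these spaces, even for a single orbit.

The mechanism is as follows. For a suitable skew convolution operator $K$, the flow $\frac{d}{dt}Jx=-Kx$ has a Gaussian travelling wave. We weaken $K$ at infinity, so that the wave has speed about $s^{-2}$ at position $s$. Discretization then removes energy at rate at most about $s^{-4}$, and the total loss is of order $\int s^{-2}\,ds<\infty$. The main work is to prove that the wave survives both the slowdown and arbitrary small perturbations.

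We borrow several ideas from the theory of dispersive equations. Exponentially weighted stability estimates are due to Pego and Weinstein [15] and, for lattices, to Friesecke and Pego [16]. Splitting off a small solution to handle perturbations that are not localized is due to Mizumachi [17], and the virial estimate is of the kind used by Martel and Merle [18]. Solitons in slowly varying media were studied by Muñoz [19]. Our profile is a Gaussian extremal for Young's inequality [20], and Hermite expansions about a Gaussian wave were used by Pelinovsky [21] for the logarithmic KdV equation. All the stability statements that we need are proved below.

## 2. Preliminaries

Unless stated otherwise,

$$1<p<2,\qquad q=\frac p{p-1}>2,\qquad r=p-1=\frac1{q-1},\qquad \gamma=\min\{1,q-2\}.$$

The letters $C,c$ denote positive constants depending only on $p$, unless another dependence is indicated, and $\asymp$ means equality up to such constants. Weak convergence is written $\rightharpoonup$. A linear operator $F:E\to E^*$ is *skew* if $\langle Fx,x\rangle=0$ for all $x$. Skew operators are monotone.

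Let $E$ be an $L_p$ space, and put $j(\phi)=|\phi|^{q-2}\phi$. For $\nu\in[p,2]$, the duality mapping $J=J_\nu$ is the gradient of $\|\cdot\|^\nu/\nu$. It is a homeomorphism onto $E^*$, and

$$J^{-1}\phi=\|\phi\|^{-\kappa}j(\phi),\qquad \kappa=q-\frac{\nu}{\nu-1}\in[0,q-2]. \tag{4}$$

The inverse is uniformly continuous on bounded sets. On $L_q$, define

$$V(\phi)=\tfrac1q\|\phi\|_q^q,\qquad D(\phi,\psi)=V(\phi)-V(\psi)-\langle j(\psi),\phi-\psi\rangle,$$

and the metric $d(\phi,\psi)=\big\||\phi|^{q/2-1}\phi-|\psi|^{q/2-1}\psi\big\|_2$.

**Lemma 1.** *For real $a,b$ and $m=|a|+|b|$:*

*(i) $|j(a+b)-j(a)|\le Cm^{q-2}|b|$ and $|j'(a+b)-j'(a)|\le Cm^{q-2-\gamma}|b|^\gamma$;*

*(ii) $|j(a+b)-j(a)-j(b)|\le Cm^{q-2-\gamma}|a|^\gamma|b|$ and $\big||a+b|^q-|a|^q-|b|^q\big|\le Cm^{q-2}|a||b|$.*

*For $\phi,\psi\in L_q$ and $R=\|\phi\|_q+\|\psi\|_q$:*

*(iii) $D(\phi,\psi)\asymp d(\phi,\psi)^2\asymp\int(|\phi|+|\psi|)^{q-2}|\phi-\psi|^2$;*

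*(iv) $c\|\phi-\psi\|_q^q\le D(\phi,\psi)\le CR^{q-2}\|\phi-\psi\|_q^2$ and $\|j(\phi)-j(\psi)\|_p^2\le CR^{q-2}D(\phi,\psi)$.*

**Proof.** Part (i) follows from the mean value theorem and, for $q\le3$, the Hölder continuity of $|t|^{q-2}$. For (ii), treat the cases $|b|\le|a|$ and $|a|\le|b|$ separately. The three integrands in (iii) are homogeneous of degree $q$ and positive off the diagonal. Away from the origin, they vanish on the diagonal exactly to second order, so their ratios are bounded. Part (iv) follows from (i), (iii) and Hölder's inequality. □

**Lemma 2** ([22], Section V.3)**.** *Let $\mathcal L$ be a compact perturbation of the generator of an exponentially stable $C_0$-semigroup on a complex Banach space. Then the spectrum of $\mathcal L$ in $\{\operatorname{Re}\zeta\ge0\}$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity. The semigroup $e^{t\mathcal L}$ is exponentially stable on the kernel of the corresponding spectral projection.*

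**Lemma 3** ([23], Section 6.1)**.** *Define the Hermite polynomials $H_k$ by $\sum_{k\ge0}H_k(\xi)t^k/\sqrt{k!}=e^{\sqrt q\,\xi t-t^2/2}$. They are orthogonal for the weight $e^{-q\xi^2/2}$ and satisfy*

$$H_k'=\sqrt{qk}\,H_{k-1},\qquad \sqrt q\,\xi H_k=\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1},$$

*as well as Mehler's formula*

$$\sum_{k\ge0}\rho^kH_k(\xi)^2=(1-\rho^2)^{-1/2}\exp\Big(\frac{q\rho\,\xi^2}{1+\rho}\Big),\qquad|\rho|<1.$$

## 3. Main Result

**Assumption 1.**

*(L1) $E=\ell_p$ or $E=L_p[0,1]$, with $1<p<2$, and $J=J_\nu$ for some $\nu\in[p,2]$.*

*(L2) $0<\lambda_n\le\Lambda$ for a given finite $\Lambda$.*

*(L3) $0\le\theta_n\le\theta_p$, where $\theta_p>0$ is the constant of Lemma 7.*

We consider the following iteration for a bounded skew operator $F$.

---

**Algorithm 1** Unanchored inertial Tseng and proximal point methods.

**Initialization:** Choose $x_0\in E$ and set $x_{-1}=x_0$.

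**Step 1.** Compute $Ju_n=Jx_n+\theta_n(Jx_n-Jx_{n-1})$.

**Step 2.** In the Tseng variant (T), compute

$$Jz_n=Ju_n-\lambda_nFu_n,\qquad Jx_{n+1}=Jz_n-\lambda_n(Fz_n-Fu_n).$$

In the proximal variant (P), solve $Jx_{n+1}+\lambda_nFx_{n+1}=Ju_n$.

---

**Remark 1.** Variant (T) is (3) with $\varrho_n=0$. The parameters may depend on the iterates in any way. In particular, the self-adaptive steps of [11] satisfy (L2), since they are bounded by the initial step plus a summable sequence of permitted increases.

We now construct the operator. For $\xi\in\mathbb R$, put

$$\Phi(\xi)=e^{-\xi^2/2},\qquad G(\xi)=\frac{e^{-\xi^2/(2(1-r))}}{\sqrt{2\pi r(1-r)}},\qquad h(\xi)=\frac1{1+\xi^2}.$$

Define operators from $L_p(\mathbb R)$ to $L_q(\mathbb R)$ by

$$Sx=G*x,\qquad Kx=G'*x,\qquad Bx=\sqrt h\,K(\sqrt h\,x).$$

Since $G'$ is odd, $K$ and $B$ are skew. Since $j(\Phi)=e^{-\xi^2/(2r)}$, a Gaussian integral gives

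$$Sj(\Phi)=\Phi,\qquad Kj(\Phi)=\Phi'. \tag{5}$$

Thus $A\Phi(\xi-A^{q-2}t)$ solves $\dot\phi=-Kj(\phi)$ for every $A>0$.

If $E=L_p[0,1]$, let $\mathrm{Av}$ be the identity. If $E=\ell_p$, let $\mathrm{Av}$ average a function over each cell $[k^{1/3},(k+1)^{1/3})$, $k\in\mathbb Z$. In both cases, put $E_0=\mathrm{Av}\,L_p(\mathbb R)$, identify $E_0^*$ with $\mathrm{Av}\,L_q(\mathbb R)$, and let $B_0=\mathrm{Av}\,B$. The $\ell_p$-sum of countably many copies of $E_0$ is isometric to $E$. We identify it with $E$ and define

$$F\big(x^{(k)}\big)_{k\ge1}=\big(k^{-1}B_0x^{(k)}\big)_{k\ge1}. \tag{6}$$

**Lemma 4.** *The operators $B_0:E_0\to E_0^*$ and $F:E\to E^*$ are skew, compact and injective. For $m=0,1$,*

$$\|h^{-m-1}Bx\|_q+\|h^{-m-1}B_0x\|_q\le C\|h^{-m}x\|_p,\qquad \|h^{-2}(B-B_0)x\|_q\le C\|x\|_p. \tag{7}$$

*For $s\ge2$ and $y=\xi-s$,*

$$\|e^{q|y|}Bx\|_q+s\,\|e^{q|y|}(B-h(s)K)x\|_q\le Ch(s)\|e^{2q|y|}x\|_p, \tag{8}$$

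$$\|e^yBx\|_q\le Ch(s)\|e^yx\|_p+Ce^{-s/2}\|x\|_p. \tag{9}$$

**Proof.** The functions $G'$ and $G''$ decay faster than every exponential. By Young's inequality, convolution with their absolute values is therefore bounded from weighted $L_p$ to weighted $L_q$, for any weight with Lipschitz logarithm. This gives the first estimate in (7), because $h$ is comparable to a constant on each cell. It also gives $\|h^{-1}(Bx)'\|_q\le C\|x\|_p$. The cell containing $\xi$ has length at most $Ch(\xi)$, so Poincaré's inequality on each cell gives the second estimate in (7).

The function $h^{-1/2}$ is 1-Lipschitz and at least one. Hence

$$\sqrt{h(\xi)/h(s)}\le1+|y|,\qquad \big|\sqrt{h(\xi)/h(s)}-1\big|\le\frac{|y|(1+|y|)}s. \tag{10}$$

With $y'=\xi'-s$, the kernel of $B-h(s)K$ is thus bounded by $Ch(s)s^{-1}(1+|y|+|y'|)^3|G'(y-y')|$. Young's inequality gives (8). For (9), use $\|e^yBx\|_q\le C\|he^yx\|_p$ and split the line at $\xi=s/2$.

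Skewness is clear. The bounds on $h^{-1}Bx$ and $(Bx)'$ show that $B$ is compact, by the Kolmogorov–Riesz criterion. Hence $B_0$ and $F$ are compact.

Suppose that $x\in E_0$ and $B_0x=0$. The function $f=G'*(\sqrt h\,x)$ is entire, real on $\mathbb R$, and bounded by a multiple of $e^{C|z|^2}$. If $\mathrm{Av}$ is the identity, then $f=0$. Otherwise, $f$ has a zero inside every cell, and so at least $cR^3$ zeros in $[-R,R]$ for large $R$. Jensen's formula again gives $f=0$. Since $\sqrt h\,x\in L_1$, the Fourier transform shows that $x=0$. □

We next study the linearization about the wave, in the frame moving with it. Let $X$ be the space with norm $\|v\|_X=\|e^\xi v\|_q$, and put

$$\mathcal Mv=(q-1)S(\Phi^{q-2}v),\qquad \mathcal Lv=(v-\mathcal Mv)',$$

where $\mathcal L$ has domain $\{v\in X:v'\in X\}$.

**Lemma 5.** *There is a bounded projection $Pv=\pi_1(v)\Phi+\pi_2(v)\Phi'$ on $X$ such that $\|e^{t(\mathcal L-P)}\|\le Ce^{-ct}$ for $t\ge0$.*

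**Proof.** We complexify $X$. The translation $v\mapsto v(\cdot+t)$ has norm $e^{-t}$. The operator $v\mapsto(\mathcal Mv)'$ is compact, since its kernel, conjugated by $e^\xi$, is a Schwartz function. So Lemma 2 applies, and we must find the eigenvalues with nonnegative real part.

*Step 1: a three-term recurrence.* Completing the square, and using (5) and $qr=1+r$, we obtain

$$S\big(\Phi^{q-1}e^{\sqrt q\,\xi t-t^2/2}\big)=\Phi\,e^{\sqrt q\,\xi rt-r^2t^2/2}.$$

Comparison of coefficients gives

$$S(\Phi^{q-1}H_k)=r^k\Phi H_k. \tag{11}$$

For $v\in X$, put $v_k=r^{-k/2}\int v\,\Phi^{q-1}H_k$. These numbers determine $v$, because $v\Phi^{q-1}$ has an entire Fourier transform. Let $w=v-\mathcal Mv$. By (11),

$$w_k=l_kv_k,\qquad l_k=1-r^{k-1},$$

and $l_0<0=l_1<l_2<l_3<\cdots$. By Lemma 3,

$$\sqrt q\,(\Phi^{q-1}H_k)'=\Phi^{q-1}\big(\sqrt k\,H_{k-1}-(q-1)\sqrt{k+1}\,H_{k+1}\big).$$

For $v$ in the domain of $\mathcal L$, integration by parts therefore yields

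$$\sqrt p\,(\mathcal Lv)_k=\sqrt{k+1}\,w_{k+1}-\sqrt k\,w_{k-1}. \tag{12}$$

*Step 2: decay of the coefficients of an eigenfunction.* Let $\mathcal Lv=\zeta v$, with $\operatorname{Re}\zeta\ge0$ and $\zeta\ne0$. Put $g=(q-1)\Phi^{q-2}v$. Then $\int|g|e^{m|\xi|}<\infty$ for every $m$, and $w'=\zeta w+\zeta Sg$. The convolution operator

$$If(\xi)=-\int_\xi^\infty e^{\zeta(\xi-\xi')}f(\xi')\,d\xi'$$

is bounded on $X$, and $e^{\zeta\xi}\notin X$. Hence $w=\zeta ISg$, so that

$$v=Sf,\qquad f=g+\zeta Ig.$$

We claim that $\int(1+|\xi|)|f|<\infty$. This is immediate when $\operatorname{Re}\zeta>0$. Suppose that $\zeta=i\omega$. Both $\int v\bar g$ and $\int(Sg)\bar g$ are real, so $\operatorname{Re}\int(ISg)\bar g=0$. The convolution kernel $\Gamma$ of $IS$ satisfies $\Gamma(\xi)+\overline{\Gamma(-\xi)}=-\widehat G(\omega)e^{i\omega\xi}$, where $\widehat G(\omega)=\int e^{-i\omega\xi}G>0$. Consequently,

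$$0=2\operatorname{Re}\int(ISg)\bar g=-\widehat G(\omega)|\widehat g(\omega)|^2.$$

Thus $\widehat g(\omega)=0$, and $Ig(\xi)$ also equals $\int_{-\infty}^\xi e^{i\omega(\xi-\xi')}g(\xi')\,d\xi'$. It therefore decays exponentially at both ends, which proves the claim.

By (11), $v_k=r^{k/2}\int f\Phi H_k$. Mehler's formula and its derivative at $\rho=r$ give

$$\Phi(\xi)^2\sum_k(k+1)r^kH_k(\xi)^2\le C(1+\xi^2).$$

Minkowski's inequality now shows that $\sum_k(k+1)|v_k|^2<\infty$. This justifies the summations in the next step.

*Step 3: there is no such eigenfunction.* Multiply (12) by $\bar w_k$, take real parts and sum over $k\ge2$. The right side telescopes and $w_1=0$, so

$$\operatorname{Re}\zeta\sum_{k\ge2}l_k|v_k|^2=0.$$

If $\operatorname{Re}\zeta>0$, it follows that $v_k=0$ for $k\ge2$.

If $\zeta=i\omega$, multiply (12) instead by $l_k(\sqrt{k+1}\,\bar w_{k+1}+\sqrt k\,\bar w_{k-1})$ and take real parts. With $t_k=\sqrt k\operatorname{Im}(w_{k-1}\bar w_k)$, we get

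$$-\sqrt p\,\omega(t_{k+1}-t_k)=l_k\big((k+1)|w_{k+1}|^2-k|w_{k-1}|^2\big).$$

Since $t_2=0$, summation over $k\ge2$ gives

$$\sum_{k\ge2}\big((k+1)l_{k+1}-kl_{k-1}\big)|w_k|^2=0.$$

All coefficients are positive, so again $v_k=0$ for $k\ge2$. In both cases, (12) with $k=0$ and then $k=1$ gives $v_0=v_1=0$. Hence $v=0$.

*Step 4: the eigenvalue zero.* If $\mathcal Lv=0$, then $w$ is a constant in $X$, and so $w=0$. Thus $v_k=0$ for $k\ne1$, and $v$ is a multiple of $\Phi'$. From (5), $\mathcal L\Phi'=0$ and $\mathcal L\Phi=(2-q)\Phi'$. By (12), $(\mathcal Lv)_0=0$ for every $v$ in the domain, whereas $\Phi_0\ne0=(\Phi')_0$. So this Jordan chain cannot be extended.

The spectral projection $P$ of Lemma 2 is therefore real and has range $\operatorname{span}\{\Phi,\Phi'\}$. On this range, $\mathcal L-P$ has the single eigenvalue $-1$. On $\ker P$, Lemma 2 gives exponential decay. □

The following lemma is the core of the argument. It does not refer to any particular algorithm.

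**Lemma 6.** *For all $M\ge1$ and $\eta>0$, there is $\varepsilon>0$ with the following property. Let $T>0$ and $s_0\ge1/\varepsilon$. Let $\phi:[0,T]\to L_q(\mathbb R)$ be continuous and piecewise $C^1$, and suppose that*

$$\|\phi(0)-\Phi(\cdot-s_0)\|_q<\varepsilon,\qquad \|\phi(t)\|_q\le\|\phi(0)\|_q,\qquad \big\|h^{-2}\big(\dot\phi+Bj(\phi)\big)\big\|_q\le M.$$

*Then, for each $t\in[0,T]$, there is $s(t)\ge(s_0^3+t)^{1/3}$ such that $\|\phi(t)-\Phi(\cdot-s(t))\|_q\le\eta$.*

**Proof.** In this proof, constants may depend on $p$ and $M$. We first choose a small $\eta_0$, depending only on $p$ and $M$, and then take $\varepsilon$ much smaller than $\eta_0$ and $\eta$.

*Step 1: decomposition.* Put $\mathcal R=\dot\phi+Bj(\phi)$ and $\sigma(t)=\frac12(s_0^3+t)^{1/3}$. Write $\mathcal R=\mathcal R_1+\mathcal R_2$, where $\mathcal R_1=\mathcal R\,\mathbf 1_{\{\xi>\sigma(t)\}}$. Then

$$\int_0^T\|\mathcal R_1\|_q\,dt\le M\int_0^\infty\sigma^{-4}\,dt\le C\varepsilon.$$

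Let $b$ solve

$$\dot b=-Bj(b)+\mathcal R_1,\qquad b(0)=\phi(0)-\Phi(\cdot-s_0).$$

The vector field is locally Lipschitz on $L_q$, and skewness gives $\frac d{dt}V(b)=\langle j(b),\mathcal R_1\rangle$. Hence $b$ exists on $[0,T]$, and

$$\|b(t)\|_q\le C\varepsilon. \tag{13}$$

The difference $Z=\phi-b$ solves the linear equation $\dot Z=-B(mZ)+\mathcal R_2$, with $Z(0)=\Phi(\cdot-s_0)$ and $m=\int_0^1j'(b+\tau Z)\,d\tau$. Here $m$ is continuous in $t$ with values in $L_{q/(q-2)}$. This equation is uniquely solvable both in $L_q$ and in $L_q\cap X$. Thus $Z$ is absolutely continuous with values in $X$.

Define an amplitude $A(t)$ and a position $s(t)$ by $A(0)=1$, $s(0)=s_0$ and

$$\dot A=\mu\,\pi_1(W),\qquad \dot s=\mu\big(1-\pi_2(W)/A\big), \tag{14}$$

where $\mu=A^{q-2}h(s)$ and $W=Z(\cdot+s)-A\Phi$. The right sides are continuous in $(t,A,s)$ for $A>0$, so Peano's theorem gives a maximal solution. Write

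$$Q=A\Phi(\cdot-s),\qquad v=W(\cdot-s),\qquad \delta=b+v,$$

so that $\phi=Q+\delta$. By (5) and (14),

$$\dot Q=-h(s)Kj(Q)+\mu(PW)(\cdot-s). \tag{15}$$

We work on an initial time interval on which

$$|A-1|+\|W\|_X+\|\delta\|_q\le\eta_0, \tag{16}$$

and show that the left side is in fact at most $C\varepsilon^{1/q}$. All integrals in $t$ or $s$ below are over this interval.

Under (16), we have $\frac12h(s)\le\dot s\le2h(s)$. Hence $s^3\ge s_0^3+t$ and $\sigma\le s/2$. Put $y=\xi-s(t)$, and define the local norm $[f]=\|e^{-|y|}f\|_q$. Then $[\delta]\le[b]+\|W\|_X$. For $\|f\|_q\le1$, Lemma 1(ii), Hölder's inequality and the Gaussian decay of $Q$ give

$$\big\|e^{2q|y|}\big(j(Q+f)-j(Q)-j(f)\big)\big\|_p+\big|V(Q+f)-V(Q)-V(f)\big|\le C[f]. \tag{17}$$

*Step 2: the wave outruns $b$.* Let $\varpi(y)=\int_{-\infty}^ye^{-q|\tau|}\,d\tau$ and $\mathcal I=\int\varpi(y)|b|^q$. Then

$$\dot{\mathcal I}=-\dot s\,[b]^q-q\langle\varpi j(b),Bj(b)\rangle+q\langle\varpi j(b),\mathcal R_1\rangle.$$

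Since $B$ is skew, the weight $\varpi(y)$ in the double integral defining the middle term can be replaced by $\frac12(\varpi(y)-\varpi(y'))$. Moreover,

$$|\varpi(y)-\varpi(y')|\le|y-y'|\,e^{q|y-y'|/2}e^{-q|y|/2}e^{-q|y'|/2}.$$

By Young's inequality, the middle term is at most $C\|\sqrt h\,e^{-q|y|/2}j(b)\|_p^2$ in absolute value. Hölder's inequality gives $\|e^{-q|y|/2}j(b)\|_p^2\le\|b\|_q^{q-2}[b]^q$. Splitting the line at $\xi=s/2$ and using (13), we find

$$\dot{\mathcal I}\le-\dot s\,[b]^q+C\varepsilon^{q-2}h(s)[b]^q+C\varepsilon^qe^{-s}+C\varepsilon^{q-1}\|\mathcal R_1\|_q.$$

As $q>2$, the first term absorbs the second for small $\varepsilon$. Since $0\le\mathcal I\le C\varepsilon^q$ and $dt\le Cs^2ds$, integration gives

$$\int[b]^q\,ds\le C\varepsilon^q. \tag{18}$$

*Step 3: the estimate for $W$.* Put

$$\mathcal N_1=j(Q+b)-j(Q)-j(b),\qquad \mathcal N_2=j(Q+b+v)-j(Q+b)-j'(Q)v.$$

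By (15),

$$\dot v=-h(s)K(j'(Q)v)-\mu(PW)(\cdot-s)+g,$$

where

$$g=-(B-h(s)K)\big(j(Q)+j'(Q)v\big)-B\mathcal N_1-B\mathcal N_2+\mathcal R_2.$$

We estimate the four terms of $g$ in the norm $\|e^y\cdot\|_q$.

- The first is at most $Ch(s)/s$, by (8).
- The second is at most $Ch(s)[b]$, by (8) and (17).
- By Lemma 1(i), $\mathcal N_2=m_2v$ with $\|m_2\|_{q/(q-2)}\le C\eta_0^\gamma$. So (9) bounds the third by $Ch(s)\eta_0^\gamma\|W\|_X+Ce^{-s/2}$.
- The fourth is at most $Me^{-s/2}$, because $\sigma\le s/2$.

Now use $s$ as the time variable for $W=v(\cdot+s)$. The translate of $h(s)K(j'(Q)v)$ is $\mu(\mathcal MW)'$, and $|\mu/\dot s-1|\le C\eta_0$. Hence $W$ is a mild solution of

$$\frac{dW}{ds}=(\mathcal L-P)W+\tilde g,\qquad W(s_0)=0,$$

with

$$\|\tilde g\|_X\le C\big(\eta_0^\gamma\|W\|_X+[b]+s^{-1}\big).$$

Indeed, the variation of constants formula holds directly for the translation group, and $\mathcal L-P$ is a bounded perturbation of its generator. Lemma 5 gives

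$$\|W(s)\|_X\le C\int_{s_0}^se^{-c(s-s')}\|\tilde g(s')\|_X\,ds'.$$

Apply Young's inequality in $L_\infty(ds)$ and in $L_q(ds)$, and choose $\eta_0$ small enough to absorb the term containing $W$. By (13) and (18),

$$\sup\|W\|_X\le C\varepsilon,\qquad \int\|W\|_X^q\,ds\le C(\varepsilon^q+s_0^{1-q})\le C\varepsilon. \tag{19}$$

*Step 4: the wave keeps its energy.* By (15), $\dot\delta=-Bj(\delta)+\mathcal R+f$, where

$$f=-B\big(j(Q+\delta)-j(Q)-j(\delta)\big)-(B-h(s)K)j(Q)-\mu(PW)(\cdot-s).$$

By (8) and (17),

$$\|e^{q|y|}f\|_q\le Ch(s)\big([b]+\|W\|_X+s^{-1}\big).$$

Put $\mathcal H=V(\phi)-V(\delta)$. Skewness gives

$$\dot{\mathcal H}=\langle j(\phi)-j(\delta),\mathcal R\rangle-\langle j(\delta),f\rangle.$$

By Lemma 1(i) and (10), the first term is bounded in absolute value by $C\|h^2Q\|_q\le Ch(s)^2$. The second is bounded by $[\delta]^{q-1}\|e^{q|y|}f\|_q$. Therefore, by (18) and (19),

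$$|\mathcal H(t)-\mathcal H(0)|\le C\int\big(s^{-2}+[b]^q+\|W\|_X^q\big)\,ds\le C\varepsilon.$$

By (17), $|\mathcal H-A^qV(\Phi)|\le C[\delta]\le C\varepsilon$, so $|A-1|\le C\varepsilon$. Finally,

$$V(\delta(t))=V(\phi(t))-\mathcal H(t)\le V(\phi(0))-\mathcal H(0)+C\varepsilon=V(\delta(0))+C\varepsilon\le C\varepsilon.$$

The left side of (16) is thus at most $C\varepsilon^{1/q}$, which is less than $\eta_0/2$ for small $\varepsilon$. By continuity, (16) holds as long as the solution of (14) exists. It keeps $(A,s)$ in a compact subset of $\{A>0\}$, so that solution exists on all of $[0,T]$. Hence $\|\phi(t)-\Phi(\cdot-s(t))\|_q\le C\varepsilon^{1/q}\le\eta$. □

To apply Lemma 6, we write Algorithm 1 in dual variables. For a bounded skew operator $\mathcal T$ from an $L_p$ space to its dual, consider $\phi_{-1}=\phi_0$ and

$$\chi_n=\phi_n+\theta_n(\phi_n-\phi_{n-1}),\qquad \phi_{n+1}=\chi_n-\beta_n\mathcal Tj(\psi_n),\qquad 0<\beta_n\le\alpha_n. \tag{20}$$

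In case (T), $\psi_n=\chi_n-\alpha_n\mathcal Tj(\chi_n)$. In case (P), $\psi_n=\phi_{n+1}$ and $\alpha_n=\beta_n$.

**Remark 2.** By (4), Algorithm 1 has this form with $\mathcal T=F$ and $\phi_n=Jx_n$. In case (T),

$$\alpha_n=\lambda_n\|Ju_n\|^{-\kappa},\qquad \beta_n=\lambda_n\|Jz_n\|^{-\kappa}.$$

Here $\beta_n\le\alpha_n$, because $\langle Jz_n,u_n\rangle=\|Ju_n\|\|u_n\|$ by skewness. In case (P), $\beta_n=\lambda_n\|Jx_{n+1}\|^{-\kappa}$. If $u_n=0$, the step returns zero, and we take $\alpha_n=\beta_n=\lambda_n$.

**Lemma 7.** *There are $\theta_p\in(0,\frac18]$ and $c_p\in(0,1]$ with the following property. Suppose that, for $n<N$, (20) holds with $0\le\theta_n\le\theta_p$ and, in case (T), $\alpha_n\|\mathcal T\|\|\chi_n\|^{q-2}\le c_p$. Then*

$$V(\phi_N)+c\sum_{n=1}^Nd(\phi_n,\phi_{n-1})^2\le V(\phi_0). \tag{21}$$

*In case (T), we also have*

$$\|\psi_n\|\le2\|\chi_n\|,\qquad V(\chi_n)-V(\phi_{n+1})\ge\frac{\beta_n}{2\alpha_n}D(\chi_n,\psi_n). \tag{22}$$

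**Proof.** We first prove (22) together with

$$V(\chi_n)-V(\phi_{n+1})\ge cD(\phi_{n+1},\chi_n). \tag{23}$$

Skewness gives $\langle j(\psi_n),\chi_n-\phi_{n+1}\rangle=0$, and hence

$$V(\chi_n)-V(\phi_{n+1})=D(\chi_n,\psi_n)-D(\phi_{n+1},\psi_n).$$

In case (P), (23) follows from Lemma 1(iii).

In case (T), assume first that $\beta_n=\alpha_n$. For small $c_p$, both $\|\psi_n\|$ and $\|\phi_{n+1}\|$ are at most $2\|\chi_n\|$. Since $\phi_{n+1}-\psi_n=\alpha_n\mathcal T(j(\chi_n)-j(\psi_n))$, Lemma 1(iv) gives

$$D(\phi_{n+1},\psi_n)\le Cc_p^2D(\chi_n,\psi_n)\le\tfrac12D(\chi_n,\psi_n).$$

This proves (22), and the triangle inequality for $d$ gives (23). If $\beta_n<\alpha_n$, then $\phi_{n+1}$ is a convex combination of $\chi_n$ and the point just considered, with weight $\beta_n/\alpha_n$ on the latter. So (22) and (23) follow from the convexity of $V$ and of $D(\cdot,\chi_n)$.

We treat the inertia in the manner of Alvarez and Attouch [24]. Put $d_n=d(\phi_n,\phi_{n-1})$ and $\Delta_n=V(\phi_n)-V(\phi_{n-1})$. By Lemma 1(iii), $d(\chi_n,\phi_n)\le C\theta_nd_n$. Also,

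$$V(\chi_n)=V(\phi_n)+\theta_n\big(\Delta_n+D(\phi_{n-1},\phi_n)\big)+D(\chi_n,\phi_n).$$

Combining this with (23) and $d(\phi_{n+1},\chi_n)^2\ge\frac12d_{n+1}^2-d(\chi_n,\phi_n)^2$, we obtain

$$\Delta_{n+1}\le\theta_p\Delta_n^++C\theta_pd_n^2-c\,d_{n+1}^2,$$

where $\Delta_n^+=\max\{\Delta_n,0\}$. Since $\Delta_0=d_0=0$, summing positive parts gives $\sum_{n\le N}\Delta_n^+\le2C\theta_p\sum_{n\le N}d_n^2$. Summing the inequality itself then gives (21) for small $\theta_p$. □

**Lemma 8.** *Let $\alpha_*=\min\{1,2^{2-q}c_p/\|B_0\|\}$. There is $\varepsilon\in(0,\frac1{10})$ with the following property. Let $\phi_0,\dots,\phi_N\in E_0^*$ satisfy (20) with $\mathcal T=B_0$, $0\le\theta_n\le\theta_p$ and $\alpha_n\le\alpha_*$. If $\|\phi_0-\Phi(\cdot-s_0)\|_q<\varepsilon$ for some $s_0\ge1/\varepsilon$, then*

$$0.8\le\|\phi_n\|_q\le1.5\qquad(0\le n\le N).$$

**Proof.** We have $\|\Phi\|_q=(2\pi/q)^{1/(2q)}\in[0.9,1.4]$. By induction, Lemma 7 gives $\|\phi_n\|_q\le\|\phi_0\|_q\le1.5$, $\|\chi_n\|_q\le2$ and $\|\psi_n\|_q\le4$.

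Put $\tau_{-1}=0$ and $\bar x_{-1}=0$, and define

$$\tau_n=\theta_n\tau_{n-1}+\beta_n\le2,\qquad \omega_n=\frac{\theta_n\tau_{n-1}}{\tau_n},\qquad \bar x_n=\omega_n\bar x_{n-1}+(1-\omega_n)j(\psi_n).$$

Then $\|\bar x_n\|_p\le C$, and induction in (20) gives $\phi_{n+1}-\phi_n=-\tau_nB_0\bar x_n$. By (7) and Lemma 1(i), there is a constant $C_1$ such that

$$\|h^{-1}(j(\phi_{n+1})-j(\phi_n))\|_p\le C_1\tau_n,\qquad \|h^{-1}(j(\psi_n)-j(\phi_n))\|_p\le C_1.$$

Let $\rho_n=\|h^{-1}(\bar x_n-j(\phi_n))\|_p$. Then $\rho_0\le C_1$ and, for $n\ge1$,

$$\rho_n\le\omega_n(\rho_{n-1}+C_1\tau_{n-1})+(1-\omega_n)C_1.$$

Since $\beta_n=(1-\omega_n)\tau_n\le2(1-\omega_n)$, we also have

$$\tau_n=\omega_n\tau_n+\beta_n\le\tfrac12\omega_n\tau_{n-1}+4(1-\omega_n).$$

These inequalities imply

$$\rho_n+2C_1\tau_n\le\omega_n(\rho_{n-1}+2C_1\tau_{n-1})+9C_1(1-\omega_n),$$

and so $\rho_n\le9C_1$.

Let $\phi(t)$ be the polygonal path that goes from $\phi_n$ to $\phi_{n+1}$ in time $\tau_n$. By convexity, $\|\phi(t)\|_q\le\|\phi_0\|_q$. On the $n$th segment, $\|h^{-1}(j(\phi)-\bar x_n)\|_p\le C$ and

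$$\dot\phi+Bj(\phi)=B\big(j(\phi)-\bar x_n\big)+(B-B_0)\bar x_n.$$

By (7), the last hypothesis of Lemma 6 holds with $M$ depending only on $p$. Apply that lemma with $\eta=\frac1{10}$. □

**Theorem 1.** *Let $E$ and $J$ be as in (L1). The operator $F:E\to E^*$ in (6) is linear, compact, skew and injective, so that $0$ is the unique solution of (1) with $\mathcal C=E$. For every $\Lambda>0$, there is an open dense set $\mathcal U\subset E$ with the following properties.*

*(a) Every sequence generated by either variant of Algorithm 1, with $x_0\in\mathcal U$ and parameters satisfying (L2) and (L3), has*

$$\inf_n\|x_n\|>0.$$

*(b) Suppose also that $\inf_n\lambda_n>0$ and, for variant (T), that $\Lambda\|F\|\|x_0\|^{2-\nu}\le2^{2-q}c_p$. Then $x_n\rightharpoonup0$, and no subsequence of $\{x_n\}$ converges in norm.*

**Proof.** The properties of $F$ were proved in Lemma 4. Take $\varepsilon$ and $\alpha_*$ from Lemma 8. Let $\mathcal U$ be the set of $x\in E$ for which there are $k\ge8^q\Lambda/\alpha_*$, $a\in(0,1]$ and $s_0\ge1/\varepsilon$ such that

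$$\big\|a^{-1}(Jx)^{(k)}-\Phi(\cdot-s_0)\big\|_q<\varepsilon.$$

This set is open because $J$ is continuous. Given any element of $E^*$, replace its $k$th block by $a\,\mathrm{Av}\,\Phi(\cdot-s_0)$, with $k$ and $s_0$ large and $a$ small. The change is arbitrarily small. The result lies in $J\mathcal U$, because the lengths of the cells tend to zero at infinity. Since $J^{-1}$ is continuous, $\mathcal U$ is dense.

(a) Let $x_0\in\mathcal U$, fix corresponding $k,a,s_0$, and put $\phi_n=a^{-1}(Jx_n)^{(k)}$. The mapping $j$ acts separately on each block. Hence $\{\phi_n\}$ satisfies (20) with $\mathcal T=B_0$ and with the steps of Remark 2 multiplied by $a^{q-2}/k$.

We prove by induction that $0.8\le\|\phi_n\|_q\le1.5$. This holds for $n=0$. If it holds up to $n$, then $\|\chi_n\|_q\ge0.8-\frac38\ge\frac14$, so

$$\|Ju_n\|\ge\|(Ju_n)^{(k)}\|\ge a/4.$$

In case (P), this forces $\|Jx_{n+1}\|\ge a/8$. Otherwise, $\|x_{n+1}\|\le\|Jx_{n+1}\|<a/8$, and

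$$\|(Ju_n)^{(k)}\|<\frac a8\Big(1+\frac{\Lambda\|B_0\|}k\Big)\le\frac a4,$$

a contradiction. In both cases, since $\kappa\le q-2$ and $a\le1$,

$$\alpha_n\le\frac{\Lambda a^{q-2}}k\Big(\frac a8\Big)^{-\kappa}\le\frac{8^q\Lambda}k\le\alpha_*.$$

The same bound holds for all earlier steps, so Lemma 8 with $N=n+1$ completes the induction. Thus $\|Jx_n\|\ge0.8a$ for every $n$.

(b) Now apply Lemma 7 to the whole sequence $\phi_n=Jx_n$, with $\mathcal T=F$. If $\|\phi_m\|\le\|\phi_0\|$ for $m\le n$, then $\|\chi_n\|\le2\|\phi_0\|$. In case (T), this gives

$$\alpha_n\|F\|\|\chi_n\|^{q-2}\le2^{q-2}\Lambda\|F\|\|x_0\|^{2-\nu}\le c_p.$$

By induction, (21) holds for every $N$. The sequence is therefore bounded, and Lemma 1 gives $\phi_{n+1}-\phi_n\to0$ and $\chi_n-\phi_{n+1}\to0$.

In case (P), this says that $\lambda_nFx_{n+1}\to0$. In case (T), (22) gives $\beta_n/\alpha_n\ge2^{-\kappa}$, and then $D(\chi_n,\psi_n)\to0$. Hence $\lambda_nFu_n=\chi_n-\psi_n\to0$, while $u_n-x_n\to0$ by the uniform continuity of $J^{-1}$ on bounded sets.

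In both cases, $Fx_n\to0$. Every weak cluster point thus lies in $\ker F=\{0\}$, so $x_n\rightharpoonup0$. By (a), no subsequence converges in norm. □

In the framework of [11], the spaces $\ell_p$ and $L_p$ carry the duality mapping of exponent $\max\{p,2\}$. For this choice, Question 1 has a complete answer for constant steps.

**Corollary 1.** *Let $1<p<\infty$, let $E=\ell_p$ or $L_p[0,1]$, and let $J$ be the duality mapping of exponent $\max\{p,2\}$. The following are equivalent.*

*(i) For every bounded linear monotone $F:E\to E^*$, there is $\lambda>0$ such that (3), with $\varrho_n=\theta_n=0$ and $\lambda_n=\lambda$, converges in norm to a zero of $F$ from every starting point.*

*(ii) $p=2$.*

**Proof.** For $p<2$, Theorem 1(a) rules out (i).

For $p>2$, the obstruction is elementary. Take a unit vector $e$, and put $Fx=\langle Je,x\rangle Je$ and $x_0=\lambda^{1/(p-2)}e$. Then $z_0=0$ and $x_1=x_0$, although $Fx_0\ne0$.

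For $p=2$, we recall the classical argument. If $\lambda\|F\|<1$, the iteration is $x_n=U^nx_0$ with $U=I-\lambda F+\lambda^2F^2$, and monotonicity gives

$$\|Ux\|^2\le\|x\|^2-(1-\lambda^2\|F\|^2)\lambda^2\|Fx\|^2.$$

Hence $\|U\|\le1$ and $U^nFx=FU^nx\to0$. So $U^n\to0$ on the closure of the range of $F$. By monotonicity, the orthogonal complement of this range is $\ker F$, on which $U$ is the identity. □

## 4. An Explicit Example

The direct sum in (6) serves to make one dense open set work for all adaptive rules at once. For a prescribed step sequence, a single integral operator suffices.

**Example 1.** *Let $1<p<2$, $E=L_p(\mathbb R)$ and $J=J_p$. Consider the compact, injective, skew operator*

$$(Fx)(\xi)=\int_{\mathbb R}\frac{(\xi'-\xi)\,e^{-(\xi-\xi')^2/(4-2p)}}{\sqrt{(1+\xi^2)(1+\xi'^2)}}\,x(\xi')\,d\xi'.$$

*Fix any bounded sequence of positive steps, and take $\theta_n=0$. Then the set of starting points from which variant (T) converges in norm to the solution is nowhere dense.*

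**Proof.** The operator is a positive multiple of $B$, so after rescaling the steps we may assume that $F=B$. In dual variables, the iteration is given by the continuous maps

$$U_n\phi=\phi-\lambda_nBj\big(\phi-\lambda_nBj(\phi)\big).$$

Let $\mathcal Z$ be the set of $\phi_0$ whose orbit tends to zero in norm, and let $\phi_0\in\mathcal Z$. Choose $a>0$ so small that $a^{q-2}\sup\lambda_n\le\alpha_*$. Then choose $N$ with $\|\phi_N\|_q<a\varepsilon$. Put $g_s=a\Phi(\cdot-s)$.

Suppose that $\phi^s-g_s\to\phi$ in $L_q$ as $s\to\infty$. Then $j(\phi^s)$ is bounded and converges locally in $L_p$ to $j(\phi)$, so it converges weakly. Compactness gives $Bj(\phi^s)\to Bj(\phi)$. Using this observation twice, we get $U_n\phi^s-g_s\to U_n\phi$. Hence

$$U_{N-1}\cdots U_0(\phi_0+g_s)-g_s\to\phi_N.$$

For large $s$, the $N$th iterate of $\phi_0+g_s$ is therefore at distance less than $a\varepsilon$ from $g_s$. By continuity, the same holds for all starting points near $\phi_0+g_s$. Divide these orbits by $a$ and apply Lemma 8 from time $N$ onward. Their norms remain at least $0.8a$.

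Since $a$ can be arbitrarily small, every point of $\mathcal Z$ is a limit of interior points of its complement. Thus $\mathcal Z$ is nowhere dense, and so is $J^{-1}\mathcal Z$. □

## 5. Conclusions

In $\ell_p$ and $L_p[0,1]$ with $1<p<2$, the anchor in Halpern–Tseng methods cannot simply be removed, even for an unconstrained problem with a compact linear operator and a unique solution. For the operator constructed here, norm convergence to the solution fails on an open dense set of starting points. Bounded adaptive steps, small inertia started from rest, and exact proximal steps do not restore it. Lemma 6 applies to any other scheme whose interpolated orbits satisfy its norm and error bounds. Our argument does not cover large inertial parameters, unbounded proximal steps, or the proximal point method for $p>2$.
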